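# Limits of acceleration for fixed-coefficient methods for non-convex split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Li, Pan and Tan added a second multiplier update to ADMM in order to speed it up on non-convex split feasibility problems. We ask how much any such modification can gain. We consider methods with fixed or periodic coefficients and arbitrary finite memory that satisfy two fixed-point conditions and do not cycle when one set is a subspace and the other is finite. They are tested on planar problems on which alternating projections has local linear rate at most $1/(1+\mu)$, and their coefficients may depend on $\mu$. For $\mu\le1/40$ and any number of non-convex projections per iteration, the worst-case rate per projection is at least $e^{-14\mu}$ on a line and a disjoint circle. For one non-convex projection per iteration, the worst-case rate is at least $1-4\mu$ on two intersecting lines. The constant 4 is optimal as $\mu\to0$: we construct a method with rate $1-4\mu+O(\mu^{4/3})$ whose bounded sequences converge on semi-algebraic problems with one convex set. Without the exclusion of cycles, a rate of about $1-\sqrt\mu$ is attainable.

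**Keywords:** non-convex split feasibility problems; alternating direction method of multipliers; lower bound; periodic orbit; convergence rate

**Mathematics Subject Classification:** 47J25, 65K10, 90C26

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$
Throughout, $C$ and $Q$ are non-empty and closed, and only $C$ is assumed convex. Gibali et al. [2] studied several models of this problem, among them
$$\min\ d_C^2(x)+\delta_Q(y)\quad\text{s.t.}\quad Ax=y. \tag{1.2}$$

To solve (1.2) faster, Zhao et al. [3] proposed a partial symmetric regularized ADMM (PSRADMM). For $A=I$ and regularization matrix $\tau I$, it reads
$$\begin{cases}
y^{k+1}\in P_Q\big((\beta x^k-\lambda^k+\tau y^k)/(\beta+\tau)\big),\\
\lambda^{k+1/2}=\lambda^k-\gamma\beta(x^k-y^{k+1}),\\
x^{k+1}=(\beta v+2P_Cv)/(\beta+2),\quad v=y^{k+1}+\lambda^{k+1/2}/\beta,\\
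\lambda^{k+1}=\lambda^{k+1/2}-s\beta(x^{k+1}-y^{k+1}).
\end{cases}\tag{1.3}$$
Under conditions on the parameters, their Theorem 2 states that bounded sequences converge for semi-algebraic data. Their Theorem 3 states a linear rate, with an unspecified factor, when the Kurdyka–Łojasiewicz exponent is at most $1/2$. We study how small this factor can be made while convergence is retained, even if the iteration is redesigned.

For convex sets much can be gained. On subspaces at angle $\theta$, Fält and Giselsson [4] improved the rate $\cos^2\theta$ of alternating projections to $(1-\sin\theta)/(1+\sin\theta)$. For non-convex sets, Li and Pong [5] proved convergence of a Douglas–Rachford method with a restricted step, and Themelis and Patrinos [6] found tight restrictions for that family. Boţ et al. [7] allowed a limited amount of inertia. Li and Lin [8] allowed full inertia by adding a test on function values.

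Lower bounds for fixed-coefficient methods on convex functions were given by Arjevani et al. [9], Lessard and Seiler [10], and Ugrinovskii et al. [11]. The closest work is that of Goujaud et al. [12], who showed that accelerated tunings of the heavy-ball method cycle on some smooth strongly convex function; see also [13]. Oracle bounds such as [14] show that methods are slow on specially built non-convex problems. Our bounds concern elementary planar problems, on which a method is forced to be slow because it must converge on other problems.

Our test problems are those of Definition 3, on which alternating projections has worst-case rate $1/(1+\mu)$. For stationary methods that satisfy Assumption 1 and do not cycle, we prove the following.

1. With any number of projections onto $Q$ per iteration and $\mu\le1/40$, the worst-case rate per projection on a line and a disjoint circle is at least $e^{-14\mu}$ (Theorem 2). This covers periodic parameters and periodic restarts.
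2. With one projection onto $Q$ per iteration, as in (1.3), the worst-case rate on two lines is at least $1-4\mu$ (Theorem 3).
3. An explicit method with one projection attains $1-4\mu+O(\mu^{4/3})$ on both families (Theorems 1 and 4).

The lower bounds use only $A=I$, so they apply to any SFP method whose restriction to this case meets the hypotheses.

Several ideas are borrowed. Polygonal cycles come from [12], and conformal mapping is used for rate bounds in [11]. The duality between non-convergent trajectories and multipliers is known in control theory [15], and Lemma 8 is in the spirit of [16]. The main new step is Lemma 7, which uses the matrix-tree theorem to turn the absence of cycles into a bound on the number of small characteristic roots.

Section 2 collects definitions and tools. Section 3 constructs cycles and presents the new algorithm with its convergence proof. Section 4 proves the rate bounds, Section 5 gives examples, and Section 6 concludes.

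## 2. Preliminaries

We write $P_Q$ for the possibly multivalued projection, $d_C$ for the distance, $\delta_Q$ for the indicator function and $\partial$ for the limiting subdifferential. The spectral radius is $\rho(\cdot)$, the all-ones vector is $\mathbf 1$, and $\log^+=\max\{\log,0\}$. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are ordered by decreasing modulus. The Laplacian of weights $a_{ij}\ge0$, $i\ne j$, is the matrix $\Lambda$ with $(\Lambda y)_i=\sum_ja_{ij}(y_i-y_j)$.

**Definition 1.** A *stationary method* has a state $\xi^k$ consisting of $p$ vectors of $\mathbb R^n$. One iteration is a fixed finite list of operations of three kinds: linear combinations with fixed real coefficients, projections onto $C$, and projections onto $Q$. The list does not depend on $n$, $C$ or $Q$. We denote the projections onto $Q$ by
$$y_i^k\in P_Q(w_i^k),\qquad i=1,\dots,N,$$
and call the $y_i^k$ the *outputs*.

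A method with periodic coefficients is stationary if one period is counted as one iteration.

**Definition 2.** A stationary method *cycles* if, for some subspace $C$ and finite set $Q$ with $C\cap Q\neq\emptyset$, it has a run with the following properties: the state is periodic and non-constant, all runs starting near it converge to it, and no output lies in $C$.

In particular, a method whose bounded runs converge for semi-algebraic data does not cycle.

**Lemma 1.** The following facts are classical.

(1) [17] For square matrices, $\sum_j\log^+|\lambda_j(X)|\le\sum_j\log^+\sigma_j(X)$. Also $\sigma_j(XY)\le\|X\|\sigma_j(Y)$ and $\sigma_j(X+Y)\le\|X\|+\sigma_j(Y)$.

(2) (Matrix-tree theorem [18]) For an $\ell\times\ell$ Laplacian $\Lambda$, $\det(\epsilon I+\Lambda)$ is a homogeneous polynomial of degree $\ell$ in $\epsilon$ and the weights, with non-negative coefficients.

(3) (Vesentini's theorem [19]) If the matrix $M_h$ is holomorphic in $h$, then $\log\rho(M_h)$ is subharmonic or identically $-\infty$.

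**Lemma 2.** [20] Let $f$ be convex with 1-Lipschitz gradient, and let $f^*$ be its conjugate. Then
$$f(y)\ge f(y')+\langle\nabla f(y'),y-y'\rangle+\tfrac12\|\nabla f(y)-\nabla f(y')\|^2,$$
$$f(y)+f^*(z)-\langle z,y\rangle\ge\tfrac12\|z-\nabla f(y)\|^2 .$$
The second inequality is the conjugate form of the descent lemma.

**Lemma 3.** ([21], with a finite covering) Let $F=f+\delta_Q$ be semi-algebraic, with $f$ continuously differentiable. Let $\Omega$ be a compact set of critical points on which $F=F^*$. Then there are $\theta\in[1/2,1)$ and $c>0$ such that $|F(y)-F^*|^\theta\le c\,d(0,\partial F(y))$ for all $y\in Q$ near $\Omega$.

**Lemma 4.** Let $V\ge0$ be continuous and subharmonic near the disc $|h|\le t$, and let $V=0$ on $[t/9,t]$. Then
$$V(0)\le\tfrac35\operatorname*{mean}_{|h|=t}V(h).$$

*Proof.* Take $t=1$. The function $k(z)=z/(1+z)^2$ maps the unit disc conformally onto $\mathbb C\setminus[1/4,\infty)$, and $k(1/9)=9/100$. Hence $\Phi=k^{-1}(\frac9{25}k)$ maps the disc onto the disc slit along $[1/9,1)$, with $\Phi(0)=0$.

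Since $k(e^{i\psi})=1/(4\cos^2\frac\psi2)$, the point $\Phi(e^{i\psi})$ either lies on the slit or equals $e^{i\phi}$, where $\cos\frac\psi2=\frac35\cos\frac\phi2$ and $\psi,\phi\in(0,2\pi)$. In the latter case
$$\frac{d\psi}{d\phi}=\frac35\cdot\frac{\sin(\phi/2)}{\sin(\psi/2)}\le\frac35 .$$
The sub-mean inequality for $V\circ\Phi$ gives the claim. □

## 3. Non-convex split feasibility problems

We first find what the absence of cycles implies for a stationary method, and then give a method that has none.

**Assumption 1.** For every subspace $C$ and every finite set $Q$:

(1) If $Q$ is a single point, the state converges to a limit that does not depend on the initial state.

(2) If $y^*$ minimizes $d_C$ on $Q$, there is a constant run with all outputs equal to $y^*$.

Section 5 shows that (1.3) satisfies Assumption 1 whenever all its runs on these problems converge to critical points.

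Let $C$ be a subspace. In suitable orthonormal coordinates, $P_C$ multiplies each coordinate by $e=1$ or by $e=0$. That coordinate of the state, of the outputs and of the arguments $w_i^k$ therefore obeys
$$\xi^{k+1}=T_e\xi^k+E_ey^k,\qquad w^k=F_e\xi^k+D_ey^k . \tag{3.1}$$
Here $\xi^k\in\mathbb R^p$ and $y^k,w^k\in\mathbb R^N$. The matrices depend only on the method, and $D_e$ is strictly lower triangular. Put
$$W_e(\zeta)=D_e+\zeta F_e(I-\zeta T_e)^{-1}E_e .$$

**Lemma 5.** Under Assumption 1, we have $\rho(T_0)<1$, $\rho(T_1)<1$, $W_1(1)\mathbf 1=\mathbf 1$, and
$$\alpha:=\mathbf 1-W_0(1)\mathbf 1\in[0,1]^N .$$

*Proof.* Part (1) with $Q=\{0\}$ gives $T_e^k\to0$. Consequently, a constant run in $\mathbb R$ with all outputs equal to 1 has $w=W_e(1)\mathbf 1$.

Apply part (2) with $y^*=1$ and $\delta>0$. The choice $C=\mathbb R$, $Q=\{1-\delta,1,1+\delta\}$ gives $|w_i-1|\le\delta/2$. The choice $C=\{0\}$, $Q=\{-1,1,1+\delta\}$ gives $0\le w_i\le1+\delta/2$. Let $\delta\to0$. □

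Fix $K\ge2$. A $K$-periodic sequence of outputs is a vector indexed by $\mathcal I=\mathbb Z_K\times\{1,\dots,N\}$. By Lemma 5, it determines unique $K$-periodic sequences $\xi$ and $w$ in (3.1). Write $y-w=B_ey$.

The matrix $B_e$ commutes with the shift $k\mapsto k+1$. On sequences $y^k=\zeta^{-k}v$ with $\zeta^K=1$, it acts as $I-W_e(\zeta)$. Extending $\alpha$ periodically to $\mathcal I$, we have $B_0\mathbf 1=\alpha$.

**Lemma 6.** Let Assumption 1 hold. Let $(y_i)_{i\in\mathcal I}$ be a family in $\mathbb R^d$ that is not shift invariant. Let $\varphi_i$ be real numbers with $\varphi_i=\varphi_j$ whenever $y_i=y_j$. If
$$\tfrac12\|y_j-y_i\|^2+\langle(B_1y)_i,y_j-y_i\rangle+\alpha_i(\varphi_j-\varphi_i)>0\quad\text{whenever }y_i\neq y_j, \tag{3.2}$$
then the method cycles.

*Proof.* Take $C=\mathbb R^d\times\{0\}$ and prescribe the outputs $\hat y_i=(y_i,H+\varphi_i/H)$, with $H$ large. The periodic solution of (3.1) has
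$$\hat y_i-\hat w_i=\big((B_1y)_i,\ H\alpha_i+(B_0\varphi)_i/H\big).$$
Thus $\frac12\|\hat y_j-\hat w_i\|^2-\frac12\|\hat y_i-\hat w_i\|^2$ equals the left side of (3.2) plus $O(H^{-2})$.

Let $Q$ consist of the points $\hat y_i$ and one sufficiently distant point of $C$. Then $\hat y_i\notin C$, and $\hat y_i$ is the unique point of $Q$ nearest to $\hat w_i$. So the periodic solution is a run. Its state is non-constant, because the state determines the outputs.

The nearest points are unchanged by small perturbations of the $\hat w_i$. As long as the outputs are unchanged, a perturbation of the state is propagated by $T_0$ and $T_1$. By induction, a sufficiently small perturbation never changes the outputs and tends to zero. □

Define
$$\chi(\zeta,h)=\det\big(I+h\operatorname{diag}(\alpha)-W_1(\zeta)\big).$$
When $\chi(\zeta,0)\neq0$, put $m_t(\zeta)=\sum\log^+(t/|h|)$, where the sum is over the roots $h$ of $\chi(\zeta,\cdot)$ with multiplicity.

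**Lemma 7.** Let Assumption 1 hold and suppose that the method does not cycle. Let $K\ge2$ and $0<t\le1/\sqrt2$. Then $\chi(\zeta,0)\ne0$ for each $K$-th root of unity $\zeta\neq1$, and
$$\sum_{\zeta^K=1,\ \zeta\ne1}m_t(\zeta)\le KNt',\qquad t'=\frac t{\sqrt{1-t^2}} . \tag{3.3}$$

*Proof.* Let $\mathcal V\subset\mathbb R^{\mathcal I}$ be the orthogonal complement of the shift-invariant vectors. Fix $\vartheta\in(0,1)$.

*Step 1: separation.* For $y\in\mathcal V$ and $i\ne j$, put
$$G_{ij}(y)=\tfrac\vartheta2(y_j-y_i)^2+(B_1y)_i(y_j-y_i).$$
Let $\mathcal K$ be the convex hull of the arrays $G(y)$ with $y\in\mathcal V$ and $\|y\|=1$. It is compact. Let $\mathcal C$ be the polyhedral cone of arrays $G$ for which some $\varphi\in\mathbb R^{\mathcal I}$ satisfies $G_{ij}+\alpha_i(\varphi_j-\varphi_i)\ge0$ for all $i\neq j$.

Suppose that $\mathcal K$ meets $\mathcal C$. Take the vectors in the corresponding convex combination, scale each by the square root of its weight, and use them as coordinates. This gives a family $y_i\in\mathbb R^d$, not shift invariant, with
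$$\tfrac\vartheta2\|y_j-y_i\|^2+\langle(B_1y)_i,y_j-y_i\rangle+\alpha_i(\varphi_j-\varphi_i)\ge0\quad\text{for all }i,j .$$
If $\alpha_i>0$, these inequalities show that $\varphi_i=\min\{\varphi_j:y_j=y_i\}$. They therefore remain true when every $\varphi_i$ is replaced by this minimum. Since $\vartheta<1$, Lemma 6 now produces a cycle, a contradiction.

Hence some linear functional $(a_{ij})$ is non-negative on $\mathcal C$ and negative on $\mathcal K$. Both sets are shift invariant, so by averaging we may assume that $(a_{ij})$ is shift invariant. Non-negativity on $\mathcal C$ gives $a_{ij}\ge0$ and $\alpha^T\Lambda=0$, where $\Lambda$ is the Laplacian of $(a_{ij})$.

Let $S$ be the Laplacian of the weights $s_{ij}=(a_{ij}+a_{ji})/2$, and put $Z=\Lambda^TB_1$. Negativity on $\mathcal K$ says that
$$y^TZy>\vartheta\,y^TSy\qquad(0\neq y\in\mathcal V). \tag{3.4}$$
If $y^TSy=0$, then $\Lambda y=0$ and $y^TZy=0$. Thus $S$ is positive definite on $\mathcal V$.

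*Step 2: a determinant inequality.* The matrix $L=\operatorname{diag}(\alpha)\Lambda$ is the Laplacian of the weights $\alpha_ia_{ij}\le a_{ij}$, and its column sums also vanish. Write $L=S_0+J$, with $S_0$ symmetric and $J$ skew-symmetric. Then
$$0\preceq S_0\preceq S,\qquad J\mathbf 1=0,\qquad |J_{ij}|\le s_{ij}.$$
Since $t'\le1$, the matrix $S+t'J$ is a Laplacian with weights in $[0,(1+t')s_{ij}]$. Lemma 1(2) gives
$$\frac{\det(\epsilon I+S+t'J)}{\det(\epsilon I+S)}\le(1+t')^{KN}\qquad(\epsilon>0).$$

All these matrices commute with the shift, so the quotient factors over $\mathcal V$ and $\mathcal V^\perp$. For a real skew-symmetric matrix $X$, we have $\det(I+X)=\prod_j(1+\sigma_j(X)^2)^{1/2}\ge1$. Hence the factor on $\mathcal V^\perp$ is at least 1.

From now on, restrict all matrices to $\mathcal V$ and write $\tilde X=S^{-1/2}XS^{-1/2}$. Letting $\epsilon\to0$, we obtain
$$\tfrac12\sum_j\log\big(1+t'^2\sigma_j(\tilde J)^2\big)\le KNt'. \tag{3.5}$$

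*Step 3: counting roots.* By (3.4), $Z$ is invertible and $\|\tilde Z^{-1}\|\le1/\vartheta$. In particular $B_1$ is invertible on $\mathcal V$, which is the first assertion. Since $\Lambda^T(B_1+h\operatorname{diag}(\alpha))=Z+hL^T$,
$$\prod_{\zeta^K=1,\ \zeta\ne1}\frac{\chi(\zeta,h)}{\chi(\zeta,0)}=\det(I+hX),\qquad X=\tilde Z^{-1}(\tilde S_0-\tilde J).$$
The roots are the numbers $-1/\lambda_j(X)$ with $\lambda_j(X)\neq0$. As $\|\tilde S_0\|\le1$, Lemma 1(1) gives
$$\sum_{\zeta^K=1,\ \zeta\ne1}m_{\vartheta t}(\zeta)=\sum_j\log^+\big(\vartheta t|\lambda_j(X)|\big)\le\sum_j\log^+\big(t(1+\sigma_j(\tilde J))\big).$$
Because $t^2+t^2/t'^2=1$, the Cauchy–Schwarz inequality yields $t^2(1+\sigma)^2\le1+t'^2\sigma^2$. Apply (3.5) and let $\vartheta\to1$. □

We now give the algorithm. Let $f\ge0$ be convex with 1-Lipschitz gradient. For $A=I$ we take $f=\frac12d_C^2$, so that $\nabla f=I-P_C$.

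**Algorithm 1.** Choose $0<\varepsilon\le1/24$ and $0<\eta\le\varepsilon^2/8$. Put $m=\frac12-2\varepsilon$ and $b=\frac1\varepsilon-\frac32-2\varepsilon$. From arbitrary $(y^0,u^0,p^0)$, with $g^k=\nabla f(y^k)$, iterate
$$\begin{cases}
y^{k+1}\in P_Q(w^k),\quad w^k=y^k-(1-\varepsilon)g^k-(b-m)u^k+p^k,\\
u^{k+1}=(1-\eta)u^k+\eta(y^{k+1}-y^k),\\
p^{k+1}=(1-\eta)p^k+\eta(\varepsilon g^k+bu^k).
\end{cases}$$

**Remark 1.** For general $A$, the algorithm applies to the pair $(x,y)$, the set $\mathbb R^n\times Q$ and the function $(d_C^2(x)+\|Ax-y\|^2)/(4+2\|A\|^2)$. The zeros of this function on that set correspond to the solutions of (1.1). No rank condition is needed.

For $k\ge1$, split $p^k=\varepsilon\bar g^k+bv^k$, where $\bar g^1=g^1$ and
$$\bar g^{k+1}=(1-\eta)\bar g^k+\eta g^k,\qquad v^{k+1}=(1-\eta)v^k+\eta u^k .$$
Set
$$d^k=y^{k+1}-y^k,\quad q^k=g^k-\bar g^k,\quad z^k=u^k-v^k,\quad\tilde u^k=u^k-\eta q^k,$$
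$$R_k=f(y^k)+f^*(\bar g^k)-\langle\bar g^k,y^k\rangle .$$
The number $R_k$ is finite because $\bar g^k$ is a convex combination of gradients. By Lemma 2, $R_k\ge\frac12\|q^k\|^2$. Finally, put
$$\mathcal L_k=(1-2\varepsilon)f(y^k)+\varepsilon R_k+\frac{(1-\varepsilon)\|\tilde u^k\|^2-m\|u^k\|^2+b\|z^k\|^2+b\|v^k\|^2}{2\eta},$$
$$\omega_k=\big(\|d^k\|^2+\|u^k\|^2+\|z^k\|^2+\eta R_k\big)^{1/2}.$$

**Lemma 8.** For $k\ge1$, we have $\mathcal L_k\ge(1-2\varepsilon)f(y^k)$ and $\mathcal L_{k+1}\le\mathcal L_k-\frac\varepsilon4\omega_k^2$.

*Proof.* We omit the index $k$ and write $\Delta$ for the forward difference. Young's inequality gives $\|\tilde u\|^2\ge(1-\varepsilon)\|u\|^2-\eta^2\|q\|^2/\varepsilon$. Hence
$$(1-\varepsilon)\|\tilde u\|^2\ge(1-2\varepsilon)\|u\|^2-\tfrac14\varepsilon\eta R, \tag{3.6}$$
which implies the first assertion.

Since $y^k\in Q$, we have $\|y^{k+1}-w^k\|\le\|y^k-w^k\|$. That is,
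$$0\ge\tfrac12\|d\|^2+(1-\varepsilon)\langle g,d\rangle-\varepsilon\langle\bar g,d\rangle-m\langle u,d\rangle+b\langle z,d\rangle . \tag{3.7}$$
We bound the four inner products. A recursion $a^+=(1-\eta)a+\eta x$ satisfies
$$\frac{\Delta\|a\|^2}{\eta}=2\langle a,x-a\rangle+\eta\|x-a\|^2\le\|x\|^2-\|a\|^2 . \tag{3.8}$$
This applies to the pairs $(a,x)=(u,d)$, $(v,u)$, $(z,d-u)$ and $(\tilde u,d-\Delta g)$.

Lemma 2 gives $\langle g,d\rangle\ge\Delta f-\frac12\|d\|^2+\frac12\|d-\Delta g\|^2$. By (3.8),
$$\langle g,d\rangle\ge\Delta f-\tfrac12\|d\|^2+\tfrac12\|\tilde u\|^2+\frac{\Delta\|\tilde u\|^2}{2\eta}.$$

The convex function $f(y^k)+f^*(\cdot)-\langle\cdot,y^k\rangle$ vanishes at $g^k$. Therefore
$$R_{k+1}\le(1-\eta)R+\Delta f-\langle\bar g+\eta q,d\rangle . \tag{3.9}$$
Together with $\langle q,d\rangle\ge-R/2-\|d\|^2$, this yields
$$-\langle\bar g,d\rangle\ge\Delta R-\Delta f+\tfrac12\eta R-\eta\|d\|^2 .$$

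The identity in (3.8) gives $\langle u,d\rangle\le\|u\|^2+\Delta\|u\|^2/(2\eta)$. It also gives
$$\begin{aligned}\langle z,d\rangle-\frac{\Delta(\|z\|^2+\|v\|^2)}{2\eta}&=2\|z\|^2-\frac\eta2\big(\|d-u-z\|^2+\|z\|^2\big)\\&\ge\|z\|^2-\frac{3\eta}2\big(\|d\|^2+\|u\|^2\big).\end{aligned}$$

Substitute these four bounds into (3.7), and use (3.6) and $b\eta\le\varepsilon/8$. The result is
$$-\Delta\mathcal L\ge\Big(\frac{5\varepsilon}{16}-\varepsilon\eta\Big)\|d\|^2+\frac{13\varepsilon}{16}\|u\|^2+b\|z\|^2+\frac{3\varepsilon\eta}8R\ge\frac\varepsilon4\omega^2 .\qquad\square$$

**Theorem 1.** (Global and strong convergence) Let $F=(1-2\varepsilon)f+\delta_Q$. Every run of Algorithm 1 has the following properties.

(1) $\sum_k\|y^{k+1}-y^k\|^2<\infty$, and every cluster point of $\{y^k\}$ is a critical point of $F$. If $F$ has bounded sublevel sets, the run is bounded.

(2) If $f$ and $Q$ are semi-algebraic and $\{y^k\}$ is bounded, then $\sum_k\|y^{k+1}-y^k\|<\infty$ and the state converges.

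*Proof.* The letter $c$ denotes positive constants independent of $k$.

(1) By Lemma 8, $\mathcal L_k$ decreases to a limit $F^*$, the values $F(y^k)$ are bounded, and $\sum\omega_k^2<\infty$. It follows that $u^k,v^k,q^k\to0$ and $F(y^k)\to F^*$.

The vector $w^k-y^{k+1}$ is normal to $Q$ at $y^{k+1}$. Hence $\partial F(y^{k+1})$ contains
$$w^k-y^{k+1}+(1-2\varepsilon)g^{k+1}=-d^k+(1-2\varepsilon)\Delta g^k-\varepsilon q^k+mu^k-bz^k,$$
whose norm is at most $c\omega_k$. Continuity of $F$ on $Q$ and closedness of $\partial F$ prove (1).

(2) By (3.9) and the descent lemma, $R_{k+1}\le R_k+(1-\eta)\langle q^k,d^k\rangle+\frac12\|d^k\|^2$. With the recursions for $u$ and $z$, this gives $\mathcal L_{k+1}-F(y^{k+1})\le c\omega_k^2$. Applying Lemma 3 to the set of cluster points, we obtain
$$(\mathcal L_{k+1}-F^*)^\theta\le c\omega_k\quad\text{for large }k.$$

If $\mathcal L_k=F^*$ for some $k$, then $\omega_j=0$ for all $j\ge k$. Otherwise put $e_k=(\mathcal L_k-F^*)^{1-\theta}$. Concavity and Lemma 8 give $\omega_{k+1}^2\le c\omega_k(e_{k+1}-e_{k+2})$, and so
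$$2\omega_{k+1}\le\omega_k+c(e_{k+1}-e_{k+2}).$$
Summation shows that $\sum\omega_k<\infty$. Thus $y^k$ converges to some $y^*$, $u^k\to0$, and $p^k\to\varepsilon\nabla f(y^*)$. □

**Remark 2.** For $f=\frac12d_C^2$, Algorithm 1 is stationary with $N=1$, and it does not cycle by Theorem 1. Assumption 1(1) follows directly from the recursions. For Assumption 1(2), let $y^*$ minimize $d_C$ on $Q$. Then $y^*$ is a point of $Q$ nearest to $P_Cy^*$, and hence to every point of the segment $[y^*,P_Cy^*]$. At the state $(y^*,0,\varepsilon\nabla f(y^*))$, the argument $w=y^*-(1-2\varepsilon)\nabla f(y^*)$ lies on this segment.

## 4. Convergence rate analysis

**Definition 3.** Let $0<\mu\le1$ and $C=\mathbb R\times\{0\}$. There are two families of test problems.

(a) $Q$ is the line through $y^*=0$ at an angle $\phi\in(0,\pi/2]$ to $C$, where $\tan^2\phi\ge\mu$.

(b) $Q$ is the unit circle with centre $(0,1+h)$, where $\mu\le h\le1$, and $y^*=(0,h)$.

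Under Assumption 1, the constant state with all outputs equal to $y^*$ is a fixed point of the iteration, and the iteration is smooth near it. This is clear in case (a). In case (b) it holds because $w_i=(0,(1-\alpha_i)h)$. The *rate* is $\rho(\text{Jacobian})^{1/N}$ at this state. Its suprema over (a) and (b) are denoted by $r_{\rm line}(\mu)$ and $r_{\rm circ}(\mu)$.

Alternating projections has rates $\cos^2\phi$ and $1/(1+h)$, so both of its suprema equal $1/(1+\mu)$.

**Theorem 2.** (Any number of projections) Let a stationary method satisfy Assumption 1 and not cycle. Then, for every $0<\mu\le1/40$,
$$r_{\rm circ}(\mu)>e^{-14\mu}.$$

*Proof.* In case (b), the derivative of $P_Q$ at $w_i$ is $\operatorname{diag}(1/(1+\alpha_ih),0)$. By (3.1), the Jacobian is block diagonal with blocks $T_0$ and
$$M_h=T_1+E_1\big(I+h\operatorname{diag}(\alpha)-D_1\big)^{-1}F_1 .$$
This matrix is holomorphic in the complex disc $|h|<1$. Schur's determinant formula gives
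$$\chi(\zeta,h)=\frac{\det(I-\zeta M_h)}{\det(I-\zeta T_1)}\prod_{i=1}^N(1+\alpha_ih). \tag{4.1}$$
Since $\chi(1,0)=0$ by Lemma 5, the matrix $M_0$ has the eigenvalue 1.

Put $t=9\mu$ and $U(h)=\sum_j\log^+|\lambda_j(M_h)|$. Outside a finite subset of the unit circle, $m_t$ is defined, continuous and non-negative. By Jensen's formula and (4.1),
$$m_t(\zeta)=\operatorname*{mean}_{|h|=t}\log|\det(I-\zeta M_h)|-\log|\det(I-\zeta M_0)|.$$

Divide (3.3) by $K$ and view the left side as the mean of a non-negative step function on the circle. As $K\to\infty$, these step functions converge to $m_t$ almost everywhere. By Fatou's lemma, the mean of $m_t$ is at most $Nt'$.

The mean of $\log|1-\zeta\lambda|$ over $|\zeta|=1$ is $\log^+|\lambda|$. The integrand above is bounded from above, so we may exchange the two means and obtain
$$\operatorname*{mean}_{|h|=t}U(h)\le U(0)+Nt'. \tag{4.2}$$

Put $\Gamma=14N\mu$, and suppose that $\rho(M_h)\le e^{-\Gamma}$ for all $h\in[\mu,9\mu]$. Define
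$$V(h)=\max\Big\{0,\ \Gamma+\max_{1\le l\le p}\log|\lambda_1(M_h)\cdots\lambda_l(M_h)|\Big\}.$$
The modulus of the product is the spectral radius of the $l$-th exterior power of $M_h$. Thus $V$ is continuous, and it is subharmonic by Lemma 1(3). It vanishes on $[\mu,9\mu]$ and satisfies $V\le\Gamma+U$. Equality holds at $h=0$ because $|\lambda_1(M_0)|\ge1$.

Lemma 4 and (4.2) now give $V(0)\le\frac35(V(0)+Nt')$. Therefore
$$14N\mu\le V(0)\le\frac32Nt'=\frac{27N\mu}{2\sqrt{1-81\mu^2}}<14N\mu,$$
a contradiction. □

For $N=1$, the best constant can be identified, and two intersecting lines suffice.

**Theorem 3.** (One projection) Let a stationary method with $N=1$ satisfy Assumption 1 and not cycle. Then, for every $0<\mu\le1$,
$$r_{\rm line}(\mu)\ge\sqrt{1+16\mu^2}-4\mu>1-4\mu .$$

*Proof.* We first show that $|W_1'(1)|\ge1/2$. Suppose not. Since $W_1(1)=1$, for large $K$ and $\zeta=e^{2\pi i/K}$ we have
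$$|\arg W_1(\zeta)|=2\pi|W_1'(1)|/K+O(K^{-2})<\pi/K .$$
Take $y^k=\zeta^{-k}$ in $\mathbb C=\mathbb R^2$. Then $y^k$ is the unique vertex of this regular polygon nearest to $w^k=W_1(\zeta)y^k$. Lemma 6 with $\varphi=0$ gives a cycle, a contradiction.

We may assume that $r=r_{\rm line}(\mu)<1$. Take $R>1$ with $Rr<1$. On the line at angle $\phi$, the iteration matrix is
$$M=\begin{pmatrix}T_1&0\\0&T_0\end{pmatrix}+\begin{pmatrix}\cos\phi\,E_1\\ \sin\phi\,E_0\end{pmatrix}\begin{pmatrix}\cos\phi\,F_1&\sin\phi\,F_0\end{pmatrix}.$$
Hence $\det(I-\zeta M)=\cos^2\phi\,\chi_1(\zeta)+\sin^2\phi\,\chi_0(\zeta)$, with the polynomials
$$\chi_e(\zeta)=\det(I-\zeta T_0)\det(I-\zeta T_1)\big(1-W_e(\zeta)\big).$$

This determinant has no zero in $|\zeta|<R$ for any angle in family (a). The angle $\pi/2$ shows that $\Psi=\chi_1/\chi_0$ is holomorphic there and that $\alpha\ne0$. The other angles show that $\Psi$ omits $(-\infty,-\mu]$. Moreover,
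$$\Psi(1)=0,\qquad|\Psi'(1)|=|W_1'(1)|/\alpha\ge1/2 .$$

The function $\sqrt{1+\Psi/\mu}$ has positive real part in $|\zeta|<R$ and equals 1 at $\zeta=1$. The Schwarz–Pick inequality gives
$$\frac1{4\mu}\le\frac{|\Psi'(1)|}{2\mu}\le\frac{2R}{R^2-1}.$$
Thus $R-1/R\le8\mu$ for all such $R$. It follows that $r>0$ and $1/r-r\le8\mu$, which is the claim. □

**Theorem 4.** (The constant 4 is optimal) Let $0<\varepsilon\le1/24$ and $0<\mu\le\varepsilon^3/128$. Algorithm 1 with $f=\frac12d_C^2$ and $\eta=16(1-12\varepsilon)\mu/\varepsilon$ satisfies
$$\max\{r_{\rm line}(\mu),r_{\rm circ}(\mu)\}\le1-4(1-12\varepsilon)\mu .$$
Consequently, the infimum of $r_{\rm line}(\mu)$ over the methods of Theorem 3 is $1-4\mu+O(\mu^{4/3})$ as $\mu\to0$.

*Proof.* We have $\eta\le\varepsilon^2/8$, as the algorithm requires. Put $\delta=\varepsilon/4$ and $r=1-\eta\delta$, which is the claimed bound.

The components normal to $Q$ contribute the eigenvalues $0,1-\eta,1-\eta$. Write the other three eigenvalues as $1+\eta\nu$. Eliminating $u$ and $p$ from the linearized tangential equations shows that $\nu$ is a root of
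$$P(\nu)=\nu\Big(\nu^2+\frac\nu\varepsilon+\frac12+2\varepsilon\Big)+\frac h\eta(1+\nu)\ell(\nu).$$
For lines, $h=\sin^2\phi$ and $\ell(\nu)=(1-\varepsilon)\nu+1-2\varepsilon$. For circles, $h$ is the gap and $\ell(\nu)=(1-2\varepsilon)(1+\nu)(1+\eta\nu)$.

In both cases $\mu/(1+\mu)\le h\le1$, the polynomial $\ell(x-\delta)$ has positive coefficients, and
$$\ell'(-\delta)\ge\ell(-\delta)\ge1-5\varepsilon/2 .$$

Write $P(x-\delta)=\sum_{j=0}^3c_jx^j$. The first summand of $P$ contributes
$$x^3+\Big(\frac1\varepsilon-3\delta\Big)x^2+(2\varepsilon+3\delta^2)x-\frac\varepsilon{16}\Big(1+8\varepsilon+\frac{\varepsilon^2}4\Big).$$
The constant term of the second summand is
$$\frac h\eta(1-\delta)\ell(-\delta)\ge\frac\varepsilon{16}\cdot\frac{1-3\varepsilon}{1-12\varepsilon}>\frac\varepsilon{16}(1+9\varepsilon).$$
Thus all $c_j$ are positive. The $x^2$ coefficient of $(1+x-\delta)\ell(x-\delta)$ is at most 1, so we also have
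$$c_3\ge1,\qquad c_2\le\frac1\varepsilon+\frac h\eta,\qquad\frac{c_1}{c_0}\ge\frac1{1-\delta}+\frac{\ell'(-\delta)}{\ell(-\delta)}\ge\frac1{1-\delta}+1 .$$

The eigenvalue corresponding to a root $x$ is $r+\eta x$. Since $P(-1)=b>0$, there is a real root $x_3<-(1-\delta)$. If the other roots are a non-real pair $x,\bar x$, then
$$\frac{-2\operatorname{Re}x}{|x|^2}=\frac{c_1}{c_0}+\frac1{x_3}\ge1 .$$
Hence $|r+\eta x|^2\le r^2-\eta(r-\eta)|x|^2\le r^2$.

All roots have negative real part, so every real root lies in $[-c_2/c_3,0)$. Since $\eta c_2/c_3\le1+\varepsilon/8\le2r$, real roots also satisfy $|r+\eta x|\le r$. This proves the bound.

For the last assertion, take $\varepsilon=(128\mu)^{1/3}$ and use Remark 2 and Theorem 3. □

## 5. Examples

**Example 1.** (PSRADMM) Let $\beta>0$ and $\tau\ge0$. The iteration (1.3) is stationary with $N=1$. For $k\ge1$ it satisfies
$$\lambda^k=2(x^k-P_Cx^k)+(1-s)\beta(x^k-y^k).$$
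Let $C$ be a subspace and $Q$ a point. From then on, the residual $x^k-y^k$ is multiplied at each step by $1-\gamma-s$ along $C$, and by $1-(\gamma+s)\beta/(\beta+2)$ along $C^\perp$. So Assumption 1(1) holds if $0<\gamma+s<2$, and otherwise the residual need not tend to zero.

Let $0<\gamma+s<2$. At a fixed state, $x=y$ and $w=y-2(y-P_Cy)/(\beta+\tau)$. If $\beta+\tau\ge2$, Assumption 1(2) follows as in Remark 2. If $\beta+\tau<2$, there is no fixed state for $C=\{0\}$ and $Q=\{-1,1\}$.

Now suppose that $(\beta,\gamma,s,\tau)$ makes every run converge to a critical point whenever $C$ is a subspace and $Q$ is finite. Then Theorem 3 applies, and $r_{\rm line}(\mu)>1-4\mu$. Further multiplier updates, relaxation steps or inertial terms with fixed coefficients cannot beat this bound while preserving Assumption 1 and convergence.

**Example 2.** (Inertia and restarts) Consider
$$y^{k+1}\in P_Q\big(P_C(y^k+m_k(y^k-y^{k-1}))\big)$$
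with a periodic sequence $m_k$. This includes Nesterov's scheme restarted at any fixed interval. All these methods satisfy Assumption 1.

Take the constant value $m_k=m=(1-q)/(1+q)$, where $q=\sqrt{\mu/(1+\mu)}$. On either test family, the non-zero eigenvalues solve
$$\lambda^2-(1+m)\kappa\lambda+m\kappa=0,$$
where $\kappa\le1-q^2$ is the rate of alternating projections. The discriminant is non-positive, so $|\lambda|=\sqrt{m\kappa}\le1-q$.

Thus Theorems 2 and 3 fail for small $\mu$ if cycles are allowed. Conversely, for $\mu\le1/40$, every periodic schedule with $r_{\rm circ}(\mu)\le e^{-14\mu}$ has an attracting cycle on a consistent problem, however long its period is.

## 6. Conclusions

For stationary methods satisfying Assumption 1, convergence on non-convex sets limits the worst-case gain over alternating projections to a constant factor, regardless of memory and tuning. With one projection onto $Q$ per iteration, the optimal factor on intersecting lines tends to 4. With any number of projections, the optimal factor on a line and a circle lies asymptotically between 4 and 14.

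The finite set that produces a cycle depends on the method. Algorithm 1 approaches the factor 4 only for very small $\mu$, and no practical advantage is claimed for it. Adaptive methods and non-periodic schedules are not covered. For $N\ge2$, we have not determined the best constant, nor whether a bound of the same order holds on intersecting lines alone.
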